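# Gaussian Elimination with Multiscale Randomized Pivoting: Polynomial Growth at Nearly Quadratic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial pivoting adds $O(n^2)$ operations to Gaussian elimination but permits exponential element growth. The randomized complete pivoting of Melgaard and Gu adds $O(n^2\log n)$ operations and comes with a high-probability growth bound of $n^{O(\log n)}$. Complete pivoting itself is now known to have quasi-polynomial worst-case growth, so imitating it more accurately cannot give a polynomial bound. We introduce Gaussian elimination with multiscale randomized pivoting (GEMRP). For every invertible matrix, it returns a permuted LU factorization with growth factor $n^{O(1)}$. It uses $\frac23n^3+O(n^2\log^{O(1)}n)$ operations, in expectation and with high probability. The analysis is in exact arithmetic, and the growth exponent is a large absolute constant.

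## 1. Background and Motivation

Gaussian elimination solves a dense system $\mathbf A\mathbf x=\mathbf b$ by computing a factorization
$$\Pi_r\mathbf A\Pi_c^T=LU$$
in about $\frac23n^3$ operations. The rule that selects the permutations has two jobs. It should keep the Schur complements small, since their size governs the backward error. It should also cost much less than the elimination.

Partial pivoting (GEPP) does the second job and can fail badly at the first. Complete pivoting (GECP) limits growth to $n^{O(\log n)}$, but makes $\Theta(n^3)$ comparisons. Melgaard and Gu [14] proposed randomized complete pivoting (GERCP), which finds a long column of each Schur complement from a small sketch. Their main theorem bounds its column growth by $n^{\frac12\ln n+O(1)}$ with high probability, at overhead $O(n^2\log n)$.

Shah and Urschel [16] recently proved that quasi-polynomial growth really occurs under complete and rook pivoting. They also proved that every invertible matrix has a pivot order with polynomial growth. It is therefore natural to ask whether such an order can be found at the low overhead of GERCP.

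We show that it can, up to logarithmic factors. GEMRP replaces the quasi-polynomial bound of [14] by a polynomial one and keeps the overhead nearly quadratic. Its growth bound holds for every output, so only the running time is uncertain. It permutes the rows and columns of $\mathbf A$ itself and uses no fast matrix multiplication.

The method watches the singular values of the Schur complement at every dyadic scale $k$. When a large multiple of $k$ of them become large, it spends about $k$ steps on randomly sampled pivots. Trouble at a smaller scale may interrupt this work. The main new tool is an inequality for sums over column orderings. It shows that the sampled pivots lose only a constant factor of volume per step, however the interruptions fall. The classical analysis loses a power of $k$ per step, which is the source of its $n^{O(\log n)}$ bound.

Section 2 collects notation, tools and earlier results. Section 3 presents GEMRP and proves its growth bound, given estimates of certain column scores. Section 4 computes these estimates quickly. The appendix proves the ordering inequality.

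## 2. The Setup and Background

Throughout, $\mathbf A\in\mathbb R^{n\times n}$ is invertible. We count exact real operations: arithmetic, square roots, comparisons, and uniform or Gaussian samples. We assume that $n$ exceeds a large absolute constant, and use GEPP for smaller $n$.

### 2.1. Notation

Put $\Lambda=\lceil\ln^2n\rceil$ and $\ln^+x=\max(0,\ln x)$. The symbol $\tilde O$ hides a fixed power of $\log n$. A probability is *negligible* if it decays faster than every power of $n$. Unmarked norms are Euclidean or spectral, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.

Rows and columns keep their original labels. We write $S_t$ for the Schur complement after $t$ steps, with zeros in the eliminated rows and columns. Thus $S_0=\mathbf A$. If step $t$ uses the pivot $(i,j)$, then
$$S_{t+1}=(\mathrm{Id}-s\,\mathbf e_i^T/s_i)\,S_t,\qquad s=S_t(:,j).\tag{2.1}$$

Let $\operatorname{vol}^2M=\det(M^TM)$ and
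$$\Delta(M)=\det(\mathrm{Id}+M^TM)=\sum_X\operatorname{vol}^2M(:,X).$$
Let $e_g(M)$ be the $g$th elementary symmetric function of the $\sigma_i(M)^2$. By the Cauchy–Binet formula,
$$e_g(M)=\sum_{|J|=g}\operatorname{vol}^2M(:,J)=\sum_{|I|=|J|=g}\det M(I,J)^2.$$

### 2.2. Useful Preliminary Tools

#### 2.2.1. Tools from Matrix Analysis

Suppose that $g$ steps on a matrix $A$ eliminate the rows $I$ and columns $J$. The product of the pivots is $\pm\det A(I,J)$. The resulting Schur complement $S$ depends only on $(I,J)$. Let $R$ be obtained by projecting the columns of $A$ onto the orthogonal complement of the range of $A(:,J)$. Both $S-A$ and $R-A$ have their columns in that range, and so have rank at most $g$.

The next calculation is familiar from volume sampling [7].

**Lemma 2.1 (Averaging over pivot rows).** *Fix $J$ with $|J|=g$, and a diagonal matrix $\Gamma$. Summing over the $I$ for which $A(I,J)$ is invertible,*
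$$\sum_I\det A(I,J)^2\,\Delta(S\Gamma)\le2^g\operatorname{vol}^2A(:,J)\,\Delta(\sqrt2R\Gamma).$$

*Proof.* For $I'$ disjoint from $I$ and $X$ disjoint from $J$, we have $\det A(I,J)\det S(I',X)=\pm\det A(I\cup I',J\cup X)$. Hence
$$\sum_I\det A(I,J)^2\operatorname{vol}^2S(:,X)\le\binom{g+|X|}{g}\operatorname{vol}^2A(:,J\cup X).$$
The right side is at most $2^{g+|X|}\operatorname{vol}^2A(:,J)\operatorname{vol}^2R(:,X)$. Multiply by $\prod_{j\in X}\Gamma_{jj}^2$ and sum over $X$. ∎

For $\lambda>0$, the *ridge leverage scores* [1, 4] of the columns of $S$ are
$$\tau_j(S,\lambda)=S(:,j)^T(SS^T+\lambda\mathrm{Id})^{-1}S(:,j)=\big[\mathrm{Id}-\lambda(S^TS+\lambda\mathrm{Id})^{-1}\big]_{jj}.$$
Their sum is $d_\lambda(S)=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.

**Lemma 2.2 (Properties of the scores).**

(a) *$\tau_j(S,\lambda)\le\|S(:,j)\|^2/\lambda$.*

(b) *If $S-S'$ has rank at most $g$, then $\|\tau(S,\lambda)-\tau(S',\lambda)\|_1\le2g$.*

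(c) *If $\Gamma=\operatorname{diag}(e^{x_j/2})$, then $\sum_jx_j\tau_j(S,1)\le\ln\Delta(S\Gamma)-\ln\Delta(S)$.*

*Proof.* Part (a) follows from the first formula for $\tau_j$. In (b), the two matrices in the second formula differ by a matrix of rank at most $2g$ and norm at most $1$. The $\ell_1$ norm of its diagonal is at most its nuclear norm. For (c), $\ln\Delta(S\Gamma)$ is the logarithm of a nonnegative combination of exponentials of linear functions of $x$. It is therefore convex, and its gradient at $0$ is $\tau(S,1)$. ∎

#### 2.2.2. Tools from Probability Theory

We use three known results, all in Section 4. The first is the Johnson–Lindenstrauss lemma. For a matrix with at most $n$ rows, products with $O(\Lambda\epsilon^{-2})$ Gaussian vectors give all row norms within factors $1\pm\epsilon$, except with negligible probability.

The second is a matrix Chernoff bound; apply [3, Lemma 4] to $S$ stacked on $\sqrt\lambda\,\mathrm{Id}$.

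**Theorem 2.3 (Row sampling).** *Let $S$ have at most $n$ rows and columns, let $0<\epsilon\le1/10$, and let $\hat\tau\ge\tau(S^T,\lambda)$ entrywise. Form $Y$ by keeping row $i$ independently with probability $p_i=\min\{1,\Lambda\epsilon^{-2}(\hat\tau_i+1/n)\}$ and scaling it by $p_i^{-1/2}$. Except with negligible probability, $Y$ has $O(\Lambda\epsilon^{-2}(1+\|\hat\tau\|_1))$ rows and*
$$(1-\epsilon)(S^TS+\lambda\mathrm{Id})\preceq Y^TY+\lambda\mathrm{Id}\preceq(1+\epsilon)(S^TS+\lambda\mathrm{Id}).\tag{2.2}$$

The third is a special case of a theorem of Dereziński and Sidford. This case needs no fast matrix multiplication.

**Theorem 2.4 (Fast least squares [6, Theorem 3]).** *Let $G\in\mathbb R^{N\times r}$ have full column rank and satisfy $\frac1r\sum_i(\sigma_i(G)/\sigma_r(G))^{3/4}=O(1)$. Let $x_*$ minimize $\|Gx-b\|$. With high probability, a randomized algorithm finds $x$ with $\|G(x-x_*)\|\le\eta\|Gx_*\|$ in $(\operatorname{nnz}(G)+r^2)\log(1/\eta)\log^{O(1)}N$ operations.*

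### 2.3. Growth Factors and Stability

The element growth factor and the column growth factor of [14] are
$$\rho_{elem}=\frac{\max_{t,i,j}|S_t(i,j)|}{\max_{i,j}|\mathbf A(i,j)|},\qquad\rho_{col}=\frac{\max_{t,j}\|S_t(:,j)\|}{\max_j\|\mathbf A(:,j)\|}.$$
Both are at most $n\max_t\|S_t\|_F/\|\mathbf A\|_F$. Together with a bound on $L$, either one controls the matrix $|L||U|$ in the standard backward error bound [12, Theorem 9.3].

### 2.4. Earlier Pivoting Strategies

**Deterministic rules.** GEPP can attain $\rho_{elem}=2^{n-1}$. For GECP, Wilkinson [17] proved the bound $n^{\frac14\ln n+O(1)}$, which Bisain, Edelman and Urschel [2] improved to $n^{0.2079\ln n+0.91}$. Foster [10] proved $\frac32n^{\frac34\ln n}$ for rook pivoting. By [16], neither of these two rules admits a polynomial bound.

**Randomized rules.** We take from GERCP [14] the plan of selecting columns from a cheaply updated summary of the Schur complement. Randomizing only the row choice of GEPP does not remove its instability [16]. The existence theorem in [16] instead uses a nested chain of volume-sampled row sets.

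Randomly pivoted LU [11] samples pivots in proportion to their squares. Divan and Gilles [8] analyze it for low-rank approximation by counting the $(g!)^2$ orderings of $g$ pivot rows and columns. We use the same kind of count, but show that the column orderings of our rule have total weight only $e^{O(g)}$.

**Random preprocessing.** Multiplication by dense random matrices also controls growth [5]. It factors a different matrix, and in classical arithmetic it adds $\Theta(n^3)$ operations.

## 3. Algorithm GEMRP and Main Results

**Theorem 3.1 (Polynomial growth at nearly quadratic overhead).** *There are an absolute constant $c$ and a randomized algorithm with the following properties. For every invertible $\mathbf A\in\mathbb R^{n\times n}$, the algorithm returns a factorization $\Pi_r\mathbf A\Pi_c^T=LU$. Every output satisfies*
$$\|L\|_F\le\sqrt2\,n,\qquad\rho_{col},\ \rho_{elem}=O(n^c).$$
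*The algorithm uses $\frac23n^3+\tilde O(n^2)$ operations, both in expectation and with probability at least $1-n^{-3}$.*

The proof gives $c=470$, which we have not tried to optimize. It is completed in Section 4.3.

### 3.1. A Multiscale Pivoting Strategy

Fix
$$D=1000,\qquad K=e^{180},\qquad z_0=n^2\|\mathbf A\|_F^2.$$
A *size* is a power of two $k$ with $1\le k\le n$. A *level* is a number $z=K^hz_0$ with $h\ge1$ an integer.

In this section we assume that, for each time $t$ and each pair $(k,z)$, we are given one nonnegative vector $\tilde\tau$ with
$$\|\tilde\tau-\tau(S_t,z/k^2)\|_1\le k/\Lambda.\tag{3.1}$$
These *estimates* may depend on the past in any way. The pair is *alarmed* if $\|\tilde\tau\|_1\ge Dk$ for $k\ge2$, or if $\|\tilde\tau\|_1\ge1/4$ for $k=1$. At any time only finitely many pairs are alarmed.

---

**Algorithm 3.1. GEMRP**

**Input:** invertible $\mathbf A$. **Output:** $L$, $U$, $\Pi_r$, $\Pi_c$.

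**While** the elimination is unfinished:

1. **Scan** all pairs.
2. **If** some pair is alarmed, call Session on an alarmed pair of highest level.
3. **Otherwise** take one GEPP step.

---

**Algorithm 3.2. Session$(k,z)$**

**Set** $\lambda=z/k^2$. Let $A$ and $\omega$ denote the Schur complement and the estimate for $(k,z)$ at the time of the call.

**While** fewer than $k$ steps, including those of nested calls, have been taken since the call:

1. **Scan** the pairs $(k',z')$ with $k'<k$ and $z'>z$.
2. **If** one is alarmed, call Session on an alarmed one of highest level.
3. **Otherwise** take an *own step* on the current Schur complement $S$:
   - Draw columns $j$ with probability proportional to $\omega_j$ until one is admissible. Put $s=S(:,j)$.
   - Among the rows with $s_i^2\ge\|s\|^2/(2n)$, draw $i$ with probability proportional to $s_i^2$.
   - Eliminate with pivot $(i,j)$.

---

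To define admissibility, let $h_j$ be the distance from $A(:,j)$ to the span of the columns of $A$ eliminated since the call. Let $\tilde\tau$ be the current estimate for $(k,z)$. Column $j$ is *admissible* if
$$\begin{cases}h_j^2\ge\lambda\omega_j/2,&\text{when }k\le\Lambda^2,\\ \|S(:,j)\|^2\ge\lambda\omega_j/2\ \text{ and }\ \tilde\tau_j\ge\omega_j/2,&\text{when }k>\Lambda^2.\end{cases}$$
The first test is too expensive for large $k$. Lemma 3.5 shows that the second is an adequate substitute.

A *move* of a session is an own step or a complete call in line 2. Its *length* is its total number of steps. Let $\zeta_t$ be the level of the session for which step $t$ is an own step, and put $\zeta_t=z_0$ for a GEPP step.

**Lemma 3.2 (Basic properties).** *Consider a session $(k,z)$, and put $w=\|\omega\|_1$.*

(a) *Its first move is an own step, and its length lies in $[k,2k)$.*

(b) *At each own step, the admissible columns have total $\omega$-weight at least $w/2$. Given the past, an admissible column $j$ and a row $i$ are chosen with probability at most*
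$$\frac{4\omega_j}{w\|S(:,j)\|^2}\,S(i,j)^2\le\frac8{w\lambda}\,S(i,j)^2.\tag{3.2}$$

(c) *Every step of GEMRP has $\|s\|/|s_i|\le\sqrt{2n}$. Consequently $\|S_{t+1}\|\le\sqrt{2n}\,\|S_t\|$ and $\|L\|_F\le\sqrt2\,n$.*

*Proof.* (a) The caller chose a highest alarmed level, so the first scan finds no alarm. The last move begins after at most $k-1$ steps, and by induction has length at most $k$. There is room for these steps: $\operatorname{rank}A\ge d_\lambda(A)\ge(D-1)k$ when $k\ge2$, and $A\ne0$ when $k=1$.

(b) Suppose that $g<k$ steps have passed. For any vector $y$, the indices with $y_j<\omega_j/2$ have weight at most $2\|\omega-y\|_1$. For $k\le\Lambda^2$, apply this with $y=\tau(R,\lambda)$, noting that $h_j=\|R(:,j)\|$. For larger $k$, apply it with $y=\tau(S,\lambda)$ and with $y=\tilde\tau$. By Lemma 2.2(a,b) and (3.1), the inadmissible weight is at most $8g+6k/\Lambda\le w/2$. This includes $k=1$, where $g=0$.

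The excluded rows carry at most half of $\|s\|^2$, which gives the first bound in (3.2). The second follows from admissibility and $\|S(:,j)\|\ge h_j$.

(c) The first claim holds by construction. The projector in (2.1) has norm $\|s\|/|s_i|$, and so does the new column of $L$. ∎

Call a matrix *$v$-bounded* if $\sigma_i\le5D\sqrt v/i$ for all $i$.

**Lemma 3.3 (Singular value profile).** *Consider a scan at time $t$ by a session of level $z$, or by the main loop with $z=z_0$. If no scanned pair of a given level $v>z$ is alarmed, then $S_t$ is $v$-bounded. In particular, $S_t$ is $K\zeta_t$-bounded, and a session of level $z$ starts from a $Kz$-bounded matrix.*

*Proof.* Fix a size $k'$. We claim that some pair $(k',v')$ with $v'\le v$ was unalarmed fewer than $2k'$ steps ago, and at time $t$ itself if $k'=1$.

This is the hypothesis if the current scan includes the size $k'$. Otherwise, take the outermost running session of size at most $k'$, and let $z'\le z$ be its level. When it was called, its caller found $(k',Kz')$ unalarmed, and $Kz'\le v$. Lemma 3.2(a) bounds the elapsed time, proving the claim.

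Each singular value with $\sigma_i^2\ge\lambda$ contributes at least $1/2$ to $d_\lambda$. For $k'=1$, the claim therefore gives $\sigma_1(S_t)^2\le v$. For $k'\ge2$, it gives $\sigma_{2(D+1)k'}^2\le v/k'^2$ at the earlier time. Each step is a rank-one change, so
$$\sigma_{(2D+4)k'}(S_t)\le\sqrt v/k'.$$
For $i<4D+8$, use the bound on $\sigma_1$. For larger $i$, choose $k'$ with $(2D+4)k'\le i<(4D+8)k'$. ∎

### 3.2. Pivot Quality

An own step of a session $(k,z)$ on column $j$ has *penalty*
$$f_j=\min\{\ln^+(\lambda\omega_j/h_j^2),\ \ln k\}.$$
The session is *regular* at a given moment if its own steps so far have total penalty at most $40k$ and all its completed calls ended regular. Penalties are used only in the analysis.

Let $\mathcal E(I,J)$ be the event that, after some whole number of moves, the session is regular and has eliminated exactly the rows $I$ and columns $J$ of $A$. On this event put
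$$W=\prod_t(\zeta_t/z)^{1/2}\ge1,$$
where the product runs over those steps.

The next lemma says that a session is unlikely to select a submatrix with a small determinant.

**Lemma 3.4 (Pivot quality).** *Conditionally on the past at the call of a session $(k,z)$, for all $|I|=|J|=g$,*
$$\mathbb E[W;\mathcal E(I,J)]\le e^{7g+80k}\lambda^{-g}\det A(I,J)^2.\tag{3.3}$$
*In particular, for $g\ge k$ the left side is at most $(e^{87}k^2/z)^g\det A(I,J)^2$.*

*Proof.* We use induction on $k$. The case $k=1$ follows from (3.2). Let $k\ge2$, and rescale so that $\lambda=1$ and $z=k^2$. We may assume $g<2k$ and $\det A(I,J)\ne0$.

*Single moves.* Specify the rows $I'$ and columns $J'$ of the next move. We bound its probability, weighted by its contribution to $W$, by a multiple of $\det S(I',J')^2$. The following multipliers are valid for every past.

- For a call $(k',z')$ of length $g'$ that ends regular, induction gives
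$$\left(\frac{z'}z\right)^{g'/2}\left(\frac{e^{87}k'^2}{z'}\right)^{g'}\le\left(\frac{e^{87}}{\sqrt K}\,\frac{g'^2}{k^2}\right)^{g'}\le\frac{(g'!)^2}{k^{2g'}}.$$
- An own step with $\omega_j>kh_j^2$ is called *wild*. Its penalty is $\ln k$. By (3.2), its multiplier is at most $k\cdot k^{-2}$.
- Any other own step is called *tame*. Its penalty is $\ln^+(\omega_j/h_j^2)$. By (3.2), its multiplier is at most $k^{-1}\omega_j/\|s\|^2$.

Along a specified sequence of moves these bounds multiply, and the product of the squared determinants is $\det A(I,J)^2$. It remains to sum the products of the multipliers.

*Counting sequences.* Refer to calls and wild steps as *blocks*. There are at most $4^g$ patterns of types and lengths of moves. Fix one, with $g_0$ tame steps and blocks of lengths $g_1,\dots,g_p$, of which $q$ are wild steps. The rows can be assigned to the moves in $g!/\prod_{l\ge1}g_l!$ ways. Column sets can be assigned to the blocks in $g!/(g_0!\prod_{l\ge1}g_l!)$ ways.

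Fix these assignments, and list the columns within each block in a fixed order. Only the order of the tame columns remains free.

Let $V_t$ be the span of the first $t$ listed columns of $A$. At a tame position $t$, the pivot column $s_t$ lies in $A(:,j_t)+V_{t-1}$. It spans the one-dimensional space of vectors in $V_t$ that vanish on the first $t-1$ pivot rows. These rows are fixed, so the line through $s_t$ depends only on the *set* of the first $t$ columns.

On $\mathcal E(I,J)$, the tame penalties sum to at most $40k-q\ln k$. Lemma A.1, applied to the orders that can occur on this event, gives
$$k^q\sum_{\text{orders}}\ \prod_{t\text{ tame}}\frac{\omega_{j_t}}{\|s_t\|^2}\le(2e)^{2g}e^{80k}.$$
The remaining multipliers, times the number of assignments, equal
$$\frac{(g!)^2}{g_0!}\,k^{g_0-2g}\le(g/k)^{2g-g_0}\le4^g.$$
Since $4\cdot4\cdot(2e)^2<e^7$, this proves (3.3). ∎

We next show that penalties are small. A large expected penalty would make a rescaled Schur complement have unusually large minors. Lemma 3.4, applied to the earlier part of the same session, makes this unlikely.

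**Lemma 3.5 (Regularity).** *Except with negligible probability, every session ends regular.*

*Proof.* If $k\le\Lambda^2$, each penalty is at most $\ln2$. Consider a session with $k>\Lambda^2$, condition on the past at its call, and rescale so that $\lambda=1$. Then $w\ge Dk$ and $d_1(A)\le w+k$. By Lemma 3.3,
$$P:=\prod_{i\le k}(1+\sigma_i(A)^2)\le\prod_{i\le k}\frac{26D^2Kk^2}{i^2}\le(26e^2D^2K)^k\le e^{200k}.$$

For a state $(I,J)$ with $|J|<k$, put $x_j=\ln^+(\omega_j/h_j^2)$ for the uneliminated columns and $x_j=0$ for the others. The matrix $\Gamma=\operatorname{diag}(e^{x_j/2})$ depends only on $J$. Define
$$\Psi(I,J)=\sum_jx_j\tau_j(S,1).$$

We need three inequalities. First, $\sigma_i(S)\ge\sigma_{i+k}(A)$, so Lemma 2.2(c) gives
$$e^\Psi\le\frac{\Delta(S\Gamma)}{\Delta(S)}\le P\,\frac{\Delta(S\Gamma)}{\Delta(A)}.$$
Second, $R\Gamma^2R^T-RR^T$ is positive semidefinite with trace at most $w$. Using also $R^TR\preceq A^TA$ and $1+2y\le(1+y)e^{y/(1+y)}$, we get
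$$\Delta(\sqrt2R\Gamma)\le e^{2w}\Delta(\sqrt2A)\le e^{2w+d_1(A)}\Delta(A).$$
Third, write $\sigma_i^2=(1+\sigma_i^2)\cdot\frac{\sigma_i^2}{1+\sigma_i^2}$ in each monomial of $e_g(A)$. This shows that
$$\sum_{g<k}e_g(A)\le Pe^{d_1(A)}.$$

Combining these with Lemmas 3.4 and 2.1,
$$\sum_{|I|=|J|<k}\mathbb P(\mathcal E(I,J))\,e^{\Psi(I,J)}\le e^{87k}2^kP^2e^{2w+2d_1(A)}\le e^{490k+4w}\le e^{5w-k}.$$
Thus, with probability at least $1-e^{-k}$, every own step taken while the session is regular starts from a state with $\Psi\le5w$.

From such a state, Lemma 3.2(b), admissibility and (3.1) bound the expected penalty by
$$\frac2w\sum_{j\text{ admissible}}\omega_jf_j\le\frac4w\sum_{j\text{ admissible}}\tilde\tau_jf_j\le\frac4w\left(\Psi+\frac{k\ln k}\Lambda\right)\le21.$$
Since $0\le f\le\ln k$, the conditional expectation of $e^{f/\ln k}$ is at most $1+21(e-1)/\ln k\le e^{37/\ln k}$. There are at most $k$ own steps. The penalties incurred from such states therefore total more than $40k$ with probability at most $e^{-3k/\ln k}\le e^{-\Lambda}$.

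If some session ends irregular, consider the first step at which any session exceeds its penalty limit. That session was regular just before this step. We have bounded the probability of this by $2e^{-\Lambda}$ for each session. By Lemma 3.2(a), there are at most $n$ sessions. ∎

### 3.3. Growth Factor for GEMRP

As in Wilkinson's argument [17], we compare products of consecutive pivots with the minors of an earlier Schur complement. Here the comparison loses only a constant at each dyadic scale, apart from a polynomial factor overall.

**Theorem 3.6 (Growth for GEMRP).** *For any estimates satisfying (3.1), with probability at least $1-4n^{-4}$,*
$$\|S_t\|_F\le n^{467}\|\mathbf A\|_F\quad\text{for all }t.\tag{3.4}$$

*Proof.* At time $0$, every pair has $d_{z/k^2}(\mathbf A)\le1/K$. No pair is alarmed, so $\zeta_0=z_0$.

Fix $1\le a<a+g\le n$, and put $v_a=K\zeta_{a-1}$. Consider the sessions that are outermost among those called at times $\ge a$. Suppose that steps $a,\dots,a+g-1$ are exactly the steps of the first few of these sessions, and that each of them has level at least $v_a$ and ends regular. In that case put
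$$Q_{a,g}=\prod_{t=a}^{a+g-1}(\zeta_t/v_a)^{1/2},$$
and otherwise put $Q_{a,g}=0$.

Condition on the past through step $a-1$. By Lemma 3.4, such a session $(k,z)$ of length $g'$ has multiplier at most
$$(z/v_a)^{g'/2}(e^{87}k^2/z)^{g'}\le(e^{89}/v_a)^{g'}(g'!)^2.$$
There are at most $2^g$ sequences of lengths $g_l$. For each, given sets of $g$ rows and $g$ columns can be divided among the sessions in $(g!/\prod g_l!)^2$ ways. The conditional expectation of $Q_{a,g}$ is therefore at most
$$(2e^{89}/v_a)^g(g!)^2e_g(S_a).$$

Put $b=5D\sqrt{v_a}$. Since $S_{a-1}$ is $v_a$-bounded, we have $\sigma_1(S_a)\le\sqrt{2n}\,b$ and $\sigma_{i+1}(S_a)\le b/i$. Using $\prod_{i\ge1}(1+g^2/i^2)=\sinh(\pi g)/(\pi g)$,
$$e_g(S_a)\le\left(\frac bg\right)^{2g}\prod_i\left(1+\frac{g^2\sigma_i(S_a)^2}{b^2}\right)\le3n^3e^{\pi g}\left(\frac bg\right)^{2g}.$$
Thus
$$\mathbb EQ_{a,g}\le3n^3(50D^2e^{89+\pi})^g\le3n^3e^{110g}.$$
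Apply Markov's inequality, a union bound over $(a,g)$, and Lemma 3.5. With probability at least $1-4n^{-4}$, all sessions end regular and
$$Q_{a,g}\le n^9e^{110g}\quad\text{for all }a,g.\tag{3.5}$$

Assume this event, and fix a step $t$. For each level $v\le\zeta_t$, let $m(v)$ be the length of the maximal interval of steps containing $t$ on which $\zeta\ge v$. This interval starts at some $a\ge1$ with $v_a\le v$.

Every session called within the interval has level at least $v$, because its first step is an own step. It therefore also ends within the interval. Sessions running at step $a-1$ have level below $v$, so they take no own step in the interval. The interval is thus of the kind used to define $Q_{a,m(v)}$. For levels $v\le v'\le\zeta_t$, (3.5) gives
$$(v'/v)^{m(v')/2}\le n^9e^{110m(v)}.$$
If $m(v)$ and $m(v')$ both lie in $[2^r,2^{r+1})$, it follows that
$$v'/v\le e^{440}n^{18/2^r}.$$

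The function $m$ is nonincreasing, so these dyadic ranges divide the levels up to $\zeta_t$ into at most $1+\log_2n$ consecutive groups. Entering each group costs one further factor $K$. Therefore
$$\zeta_t/z_0\le n^{36}(Ke^{440})^{1+\log_2n}=O(n^{931}).$$
By Lemma 3.3, $\|S_t\|_F^2=O(\zeta_t)=O(n^{933})\|\mathbf A\|_F^2$. This implies (3.4) for large $n$. ∎

## 4. Efficient Implementation

The elimination stores $S_t$ explicitly, so reading $\tilde O(k)$ of its rows or columns costs $\tilde O(nk)$. We show that such samples suffice to produce the estimates. They only need to be drawn $\tilde O(n/k)$ times at size $k$. Every sample and sketch uses fresh random numbers, so dependence of $S_t$ on earlier choices causes no difficulty.

In Sections 4.1 and 4.2 we fix a level $z$ and rescale so that $z=1$. We work only at times when $S=S_t$ is $K$-bounded. At these times,
$$\sigma_i(S)=O(1/i),\qquad d_\lambda(S)=O(\lambda^{-1/2}).\tag{4.1}$$
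The conclusions hold except with negligible probability.

### 4.1. Successive Models of the Schur Complement

We first record how Theorem 2.4 is used. Let $k\le n$ and $\lambda\ge k^{-2}$. Let $Y$ have $r=\tilde O(k)$ rows, at most $n$ columns, and $\sigma_i(Y)^2=O(\lambda+i^{-2})$. Pad it with zeros so that it has $r\ge k$ rows and $n$ columns. Then
$$G=\begin{pmatrix}Y^T\\ \sqrt\lambda\,\mathrm{Id}\end{pmatrix}$$
has $\sigma_i(G)/\sigma_r(G)=O(r/i)$, so the theorem applies.

We can therefore apply $(YY^T+\lambda\mathrm{Id})^{-1}$ in $\tilde O(nk)$ operations, to any fixed inverse-polynomial accuracy. The Woodbury identity gives the same for $(Y^TY+\lambda\mathrm{Id})^{-1}$. Checking the residual and repeating up to $\Lambda$ times makes the failure probability negligible. By (2.2) and (4.1), this applies to all the samples used below.

We describe these solves as exact. Each matrix-vector product below involves a bounded number of solves and factors of polynomially bounded norm. A sufficiently small inverse-polynomial tolerance thus changes each norm estimate by less than $n^{-10}$. Adding $n^{-10}$ to the estimates preserves the required upper bounds, and the inequalities below absorb this addition.

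A *$k$-model* of $S$ consists of a matrix $B$ and two vectors $\alpha,\beta$ such that:

- products with $B$ and $B^T$ cost $\tilde O(nk)$;
- $\alpha$ and $\beta$ bound the row norms and the column norms of $S-B$, respectively;
- $\|\alpha\|,\|\beta\|\le4c_0/\sqrt k$.

Here $c_0$ is an absolute constant fixed in the proof of Lemma 4.2. For $k\ge n$, take $B=S$ and $\alpha=\beta=0$.

The next lemma uses the device of repeatedly halving the ridge parameter, as in [13].

**Lemma 4.1 (Scores from a model).** *Let $k\le\min(k',n)$ and $\Lambda^{-2}\le\epsilon\le1/10$. From a $k'$-model, $\tilde O(nk')$ operations give $\hat\tau\ge\tau(S^T,k^{-2})$ with*
$$\|\hat\tau-\tau(S^T,k^{-2})\|_1=O\big(\epsilon k+k\sqrt{k/k'}\big).$$
*The same holds for the column scores $\tau(S,k^{-2})$.*

*Proof.* Let $\lambda\ge k^{-2}$, and suppose that we have $Y$ with $\tilde O(k)$ rows satisfying (2.2). Put $M=Y^TY+\lambda\mathrm{Id}$ and $\tau=\tau(S^T,\lambda)$. Then $\sqrt{\tau_i}$ is within a factor $1\pm\epsilon$ of $\|S(i,:)M^{-1/2}\|$. This norm differs from $\|B(i,:)M^{-1/2}\|$ by at most $\alpha_i/\sqrt\lambda$.

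The last norm equals the norm of row $i$ of $BM^{-1}[\,Y^T\ \ \sqrt\lambda\,\mathrm{Id}\,]$. Compute Johnson–Lindenstrauss estimates $b_i$ of these row norms, and set
$$\sqrt{\hat\tau_i}=(1+3\epsilon)(b_i+\alpha_i/\sqrt\lambda).$$
Then
$$\sqrt{\tau_i}\le\sqrt{\hat\tau_i}\le(1+O(\epsilon))\sqrt{\tau_i}+3\alpha_i/\sqrt\lambda.$$
We have $\|\tau\|_1=O(k)$ and $\|\alpha\|^2/\lambda=O(k^2/k')$. Squaring and applying Cauchy–Schwarz gives the stated error bound at this $\lambda$. In particular, $\|\hat\tau\|_1=O(k)$.

Since $2\hat\tau\ge\tau(S^T,\lambda/2)$, Theorem 2.3 now supplies a suitable $Y$ for $\lambda/2$. Start from the least $\lambda=2^lk^{-2}\ge n$, where $Y=0$ satisfies (2.2). We reach $\lambda=k^{-2}$ after $O(\log n)$ rounds. For column scores, transpose the argument. ∎

To obtain a smaller model, we use a regularized version of the leverage-sampled CUR decomposition [9].

**Lemma 4.2 (Reducing a model).** *For $k<n$, a $k$-model can be computed from a $64k$-model in $\tilde O(nk)$ operations.*

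*Proof.* Put $\lambda=k^{-2}$ and $\epsilon=1/10$. Lemma 4.1 and Theorem 2.3 give a sample $Y$ of $\tilde O(k)$ rows of $S$ satisfying (2.2).

The column scores of $Y$ are the squared column norms of $[\,Y\ \ \sqrt\lambda\,\mathrm{Id}\,]^T(YY^T+\lambda\mathrm{Id})^{-1}Y$. Estimate them from above within a constant factor, and apply Theorem 2.3 to $Y^T$. This gives a weighted column selection matrix $\Omega$ with $\tilde O(k)$ columns. Define
$$Z=Y\Omega,\qquad N=ZZ^T+\lambda\mathrm{Id},\qquad Q=Z^TN^{-1}Y,\qquad B=(S\Omega)Q.$$
We store $S\Omega$, $Y$ and $Z$. Products with $B$ and $B^T$ then cost $\tilde O(nk)$ and do not use the old model.

For the error analysis, put
$$M=Y^TY+\lambda\mathrm{Id},\quad P=SM^{-1}Y^T,\quad F=\lambda SM^{-1},\quad F'=\lambda N^{-1}Y.$$
Then $S=PY+F$ and $Y=ZQ+F'$, so
$$S-B=PF'+F-F\Omega Q.$$
The sampling bounds give $M\succeq\frac12(S^TS+\lambda\mathrm{Id})$ and $N\succeq\frac12(YY^T+\lambda\mathrm{Id})$. Hence
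$$\|P\|,\|Q\|\le\sqrt2,\qquad\|F\|_F^2\le2\lambda d_\lambda(S),\qquad\|F'\|_F^2\le2\lambda d_\lambda(Y).$$

Moreover, $d_\lambda(Y)\le2\sum_{i\text{ kept}}\tau_i(S^T,\lambda)/p_i$, and this sum has mean $d_\lambda(S)$. Given $Y$, the mean of $\|F\Omega\|_F^2$ is $\|F\|_F^2$. By Markov's inequality and (4.1), with probability at least $1/2$,
$$\|S-B\|_F\le c_0/\sqrt k.\tag{4.2}$$
This defines $c_0$. It depends only on $D$ and $K$, and not on the error constant of the old model.

Let $(B',\alpha',\beta')$ be the old model, so $\|\alpha'\|,\|\beta'\|\le c_0/(2\sqrt k)$. Construct $\Lambda$ independent candidates $B$. For each, compute upper estimates $\hat\alpha,\hat\beta$ of the row and column norms of $B-B'$, accurate within a factor $2$. Keep a candidate minimizing $\max(\|\hat\alpha\|,\|\hat\beta\|)$.

Some candidate satisfies (4.2), so this minimum is at most $3c_0/\sqrt k$. The vectors $\alpha'+\hat\alpha$ and $\beta'+\hat\beta$ bound the row and column norms of $S-B$. Their norms are at most $3.5c_0/\sqrt k$. ∎

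### 4.2. Updating the Estimates

**Lemma 4.3 (Total cost of the estimates).** *Fix a level $z$. Suppose that its estimates are requested only at times when $S_t$ is $Kz$-bounded. Then estimates satisfying (3.1) can be supplied for all sizes in $\tilde O(n^2)$ operations over the whole elimination, plus $O(n)$ per request.*

*Proof.* Suppose that a $k$-model $(B,\alpha,\beta)$ was built at time $a$. For $a\le t\le a+k$, the matrix $B-(S_a-S_t)$ is a $k$-model of $S_t$ with the same $\alpha,\beta$. Indeed, the error is unchanged, and $S_a-S_t$ is the product of $t-a$ known columns of $L$ and rows of $U$.

Keep one model for each power $k$ of $64$ below $n$. When it is requested and is missing or more than $k$ steps old, request the $64k$-model and apply Lemma 4.2. Each model is built at most $1+n/k$ times. The total cost is $\tilde O(n^2)$.

To compute a fresh estimate for size $k$, apply Lemma 4.1 with $\epsilon=\Lambda^{-2}$ and with $k'$ the least power of $64$ that is at least $\Lambda^4k$. The cost is $\tilde O(nk)$, and the error is $O(k/\Lambda^2)\le k/(2\Lambda)$. By Lemma 2.2(b), this estimate satisfies (3.1) for the next $k/(4\Lambda)$ steps, during which we reuse it. At most $1+4\Lambda n/k$ fresh estimates are needed for each size. ∎

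### 4.3. Proof of Theorem 3.1

Let $z_*$ be the least level that is at least $n^{937}\|\mathbf A\|_F^2$. There are $O(\log n)$ levels below it. While the bound (3.4) holds, every pair with $z\ge z_*$ has $d_{z/k^2}(S_t)\le1/n$ and cannot be alarmed.

Implement each scan by examining the levels below $z_*$ in decreasing order, stopping at the first alarm. Whenever an estimate of level $z$ is requested, for a scan or for an own step, no scanned pair of level $Kz$ is alarmed. By Lemma 3.3, $S_t$ is then $Kz$-bounded, as Lemma 4.3 requires.

To justify using the growth bound and the estimates together, consider a comparison run. It follows the implementation until a routine of Lemma 4.3 first fails or (3.4) is first violated. From that moment on it uses exact scores. It also uses exact scores for pairs that are not examined.

All estimates in the comparison run satisfy (3.1), so Theorem 3.6 applies to it. Until the runs separate, every request meets the hypothesis of Lemma 4.3. Hence, except with probability $4n^{-4}$ plus a negligible term, the runs agree and satisfy (3.4).

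We now count operations on this event.

- The elimination costs $\frac23n^3+O(n^2)$.
- There are $O(n)$ scans, each with $O(\log^2n)$ requests. By Lemma 4.3, all estimates together cost $\tilde O(n^2)$.
- By Lemma 3.2(b), each own step needs at most $\Lambda$ column draws, except with negligible probability. A draw and its test cost $O(n)$ when $k>\Lambda^2$.
- When $k\le\Lambda^2$, $h_j$ is the distance from $S(:,j)$ to the span of the pivot columns used since the call. Computing it costs $O(nk^2)=\tilde O(n)$.

The total is $\frac23n^3+\tilde O(n^2)$.

Finally, impose this operation count as a budget. Accept a run if it completes within the budget and satisfies
$$\|U\|_F\le n^{468}\|\mathbf A\|_F.$$
Otherwise restart with fresh random numbers. The test costs $O(n^2)$. It is passed whenever (3.4) holds, because each row of $U$ is a permuted row of some $S_t$. Each run is thus accepted with probability at least $1-n^{-3}$, which proves both claims about cost.

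Every accepted run has $\|L\|_F\le\sqrt2\,n$, since the row rule enforces this. Up to permutations, each $S_t$ is the product of the trailing columns of $L$ and the trailing rows of $U$. Therefore
$$\|S_t\|_F\le\|L\|_F\|U\|_F\le\sqrt2\,n^{469}\|\mathbf A\|_F,$$
and $\rho_{col},\rho_{elem}\le\sqrt2\,n^{470}$. ∎

**Limitations and Future Work.** The improvement over GERCP and GECP is asymptotic. Our constants are far too large to give a better bound at practical dimensions, and we report no numerical experiments. We also have not analyzed rounding errors in the pivot selection. Natural next problems are a small growth exponent at the same overhead, a finite-precision analysis, and a blocked implementation.

## Appendix

The following lemma bounds a sum of up to $m!$ terms by an exponential in $m$. As in entropy proofs of counting inequalities such as [15], we reveal a random ordering one entry at a time. We then track the determinant of a conditional second-moment matrix.

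**Lemma A.1 (Sums over orderings).** *Let $a_j$, $j\in J$, be $m$ linearly independent vectors with weights $\omega_j\ge0$, and let $T\subseteq\{1,\dots,m\}$. Let $\mathcal O$ be a set of orderings $(j_1,\dots,j_m)$ of $J$ that all agree at the positions outside $T$. For each ordering put*
$$V_t=\operatorname{span}(a_{j_1},\dots,a_{j_t}),\qquad h_t=\operatorname{dist}(a_{j_t},V_{t-1}).$$
*Suppose that each ordering comes with vectors $s_t\in a_{j_t}+V_{t-1}$, $t\in T$, where the line through $s_t$ depends only on the set $\{j_1,\dots,j_t\}$. Suppose also that $\sum_{t\in T}\ln^+(\omega_{j_t}/h_t^2)\le\Phi$ throughout $\mathcal O$. Then*
$$\mathcal Z:=\sum_{\mathcal O}\prod_{t\in T}\frac{\omega_{j_t}}{\|s_t\|^2}\le(2e)^{2m}e^{2\Phi}.$$

*Proof.* Assume $\mathcal Z>0$. Draw an ordering with probability proportional to its term in the sum, and reveal it from the end. Let $\mathbb E_t$ denote expectation given $j_{t+1},\dots,j_m$. These entries determine $V_t$. For $t\in T$, they also determine $u_t=s_t/\|s_t\|$ up to sign.

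Let $p_t$ be the conditional probability of the value of $j_t$ that is drawn. Then $p_t=1$ for $t\notin T$, and $\prod_tp_t$ is the probability of the ordering. Consequently
$$\mathcal Z=\prod_{t\in T}y_t,\qquad y_t:=\frac{\omega_{j_t}}{p_t\|s_t\|^2}.\tag{A.1}$$

*Step 1: a determinant inequality.* Let $P_t$ be the orthogonal projector onto $V_t$, and define
$$\Xi_t=P_t+\mathbb E_t\sum_{r\in T,\ r\le t}u_ru_r^T.$$
This operator is supported on $V_t$ and is positive definite there. It satisfies $\mathbb E_t\Xi_{t-1}\preceq\Xi_t$. Let $\delta_t$ be its determinant on $V_t$, with $\delta_0=1$. Let $\nu_t$ be a unit normal to $V_{t-1}$ in $V_t$.

Regard all operators as acting on $V_t$, and put $H=\Xi_t^{-1/2}\Xi_{t-1}\Xi_t^{-1/2}$. It has rank $t-1$. Since $\operatorname{adj}\Xi_{t-1}=\delta_{t-1}\nu_t\nu_t^T$, the product of the nonzero eigenvalues of $H$ is
$$\operatorname{tr}\operatorname{adj}H=\frac{\delta_{t-1}}{\delta_t}\,\nu_t^T\Xi_t\nu_t.$$
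By $\ln x\le x-1$, the logarithm of this product is at most $\operatorname{tr}H-(t-1)$. Its expectation is at most $1$, because $\mathbb E_t\operatorname{tr}H\le t$.

Also $\operatorname{tr}\Xi_m\le2m$, so $\delta_m\le2^m$. Summing over $t$ gives
$$\mathbb E\sum_{t=1}^m\ln(\nu_t^T\Xi_t\nu_t)\le m\ln(2e).\tag{A.2}$$
Every term on the left is nonnegative.

*Step 2: following one index.* Fix an index $j$ that occupies a position in $T$, and let $\theta$ be that random position. Define
$$b_t=\mathbb E_t[y_\theta\mathbf 1_{\theta=t}],\qquad N_t=\mathbb E_t[y_\theta\mathbf 1_{\theta\le t}].$$
Then $N_0=0$ and $N_t=b_t+\mathbb E_tN_{t-1}$.

Let $\xi(v)$ be the coefficient of $a_j$ when $v$ is expanded in the given basis. On $\{\theta=r\}$ we have $\xi(u_r)^2=1/\|s_r\|^2$. The quantity $\xi(u_r)^2$ is known before $j_r$ is revealed. The factor $p_r$ therefore cancels in the definition of $b_r$, giving $b_r\le\omega_j\xi(u_r)^2$ for $r\in T$. Hence
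$$N_t\le\omega_j\,\mathbb E_t\sum_{r\in T,\ r\le t}\xi(u_r)^2.$$
On $\{\theta=t\}$, every $v\in V_t$ satisfies $(\nu_t^Tv)^2=h_t^2\xi(v)^2$. Thus $\nu_t^T\Xi_t\nu_t\ge1+h_t^2N_t/\omega_j$ on this event, and
$$\ln(1+N_\theta)\le\ln(\nu_\theta^T\Xi_\theta\nu_\theta)+\ln^+(\omega_j/h_\theta^2).\tag{A.3}$$

*Step 3: comparing $y_\theta$ with $N_\theta$.* The function $\phi(x)=x/(1+x)$ is concave on $[0,\infty)$, so
$$\mathbb E_t\phi(N_{t-1})\le\phi(N_t-b_t)\le\phi(N_t)-\frac{b_t}{(1+N_t)^2}.$$
Taking expectations and summing over $t$,
$$\mathbb E\frac{y_\theta}{(1+N_\theta)^2}=\sum_t\mathbb E\frac{b_t}{(1+N_t)^2}\le\phi(N_m)\le1.$$
Jensen's inequality now gives
$$\mathbb E\ln y_\theta\le2\,\mathbb E\ln(1+N_\theta).$$

Sum this over all indices $j$ that occupy positions in $T$. By (A.1), (A.3) and (A.2),
$$\ln\mathcal Z\le2m\ln(2e)+2\Phi.\qquad∎$$
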